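# Correlation, Elasticity, and Under-Diversification in Large Supply Chain Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does competition leave a large supply chain with too few suppliers? In the network formation game of Amelkin and Vohra, with linear demand and independent yields, only a bounded number of suppliers are missing. We study that game with power-law demand of elasticity $\varepsilon<1$ and finitely many supplier types, whose disruption probabilities depend arbitrarily on a common shock. We give a necessary and sufficient condition for the welfare loss to vanish relative to industry revenue as the market grows.

For Gaussian disruptions, the condition compares correlation with elasticity. If all latent correlations are below $\varepsilon$, every equilibrium with marginal-cost wholesale prices and many retailers is asymptotically efficient. If all are above $\varepsilon$, every network that covers its costs forgoes welfare worth at least a constant fraction of its revenue, whatever the prices and the number of retailers. Both statements are uniform in the number of types when correlations stay away from $0$, $\varepsilon$ and $1$, and failure probabilities stay away from $0$ and $1$. For identical suppliers with a regularly varying common shock, we compute the limiting ratio of efficient to equilibrium supplier numbers.

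## 1. Introduction

Producers of medicines, energy and electronic components share regions, technologies and upstream sources, so their disruptions tend to coincide. Their customers have few substitutes. It matters, then, whether profit-seeking buyers qualify enough suppliers.

Amelkin and Vohra (2019) study this question in a game where retailers pay to link to unreliable suppliers and then compete downstream. They conclude that too few suppliers are used. With their linear demand and independent yields of mean $\mu$ and variance $\sigma^2$, the shortfall is about $\sigma^2/(2\mu^2)$ suppliers at every market size. This leaves open whether under-diversification is a small-numbers effect or a failure that survives in a large competitive market.

We settle this for inelastic power-law demand. Suppliers come in finitely many types, which differ in reliability, yield and linking cost. They fail independently given a common shock, whose law is unrestricted. We let the market grow, place no cap on scarcity prices, and measure welfare losses against industry revenue.

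**An exact criterion.** Let $\Theta$ be the survival probability, given the shock, of the least affected type. Equilibria at marginal-cost prices with many retailers are asymptotically efficient if and only if $\Theta^{1-1/\varepsilon}$ satisfies Feller's condition for the weak law of large numbers. If the condition fails, there are arbitrarily large markets in which no network that covers its costs is close to efficient (Theorem 1).

**A threshold.** Suppose the lower tail of $\Theta$ varies regularly with index $a>0$, and put $\rho^*=1/(1+a)$. The criterion becomes
$$\rho^*\le\varepsilon .$$
When it fails, every sufficiently large market is under-diversified (Theorem 2). For a Gaussian copula, $\rho^*$ is given by a minimum-variance problem, and with one type it is the latent correlation itself (Theorem 3). Individual failure probabilities play no part in it.

**Many types.** The Gaussian threshold holds uniformly in the number of types, provided that all correlations lie in a compact interval on one side of $\varepsilon$ and failure probabilities stay away from $0$ and $1$ (Theorem 4). The proof rests on a dimension-free estimate. Conditional on a rare shortage, the expected unmet fraction of a requirement lies, up to a small error, between the smallest and the largest correlation (Lemma 7).

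**The size of the gap.** For identical suppliers with a regularly varying tail, the number of missing suppliers is bounded when $\rho^*<\varepsilon/(1+\varepsilon)$. It grows sublinearly when $\varepsilon/(1+\varepsilon)<\rho^*\le\varepsilon$. It is an explicit fraction of the supply base when $\rho^*>\varepsilon$ (Theorem 5).

The mechanism is as follows. A supplier's output sells for nearly its social value when many others also deliver, and for distinctly less when few do. Above the threshold, a constant share of expected revenue comes from states with only a handful of survivors, however many suppliers are active.

Sec. 2 reviews prior work. Secs. 3 and 4 present the model and two general estimates, and Secs. 5–7 prove the theorems.

## 2. Prior Work

The first related literature concerns *competition under supply uncertainty*. We take the game from Amelkin and Vohra (2019), change its demand and yield assumptions, and use none of its theorems. Amelkin and Vohra (2020) study link concentration under spot prices. Babich et al. (2007) and Tang and Kouvelis (2011) examine supplier correlation with few firms. Creane (2007) and Deo and Corbett (2009) show that uncertainty can make entry insufficient. Elliott et al. (2022), Grossman et al. (2023) and Capponi et al. (2024) study the efficiency of investment in resilience in other models.

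The second concerns *free entry*. Our wedge between private and social returns is the unappropriated surplus of Spence (1976). In deterministic homogeneous markets with business stealing, it costs at most one firm (Mankiw and Whinston 1986). It also vanishes in the competitive limits of Hart (1979) and Novshek (1980). Uncertainty can defeat such limits through individual shortfall penalties (Zhang et al. 2015) or prices posted in advance (de Meza and Reito 2020). Here the downstream market clears in every state.

The third concerns *tail risk*. Weitzman (2009) stresses that fat tails combined with steep marginal utility let disasters dominate expectations. Dew-Becker (2023) describes conditional granularity, in which some sectors become influential after bad shocks. Our mechanism is related to both ideas. The Gaussian model is that of Vasicek (2002). Its tail exponent $(1-\rho)/\rho$ is known (Lucas et al. 2003, Lopes and Yao 2018), as is the role of quadratic programs in Gaussian tails (Hashorva and Hüsler 2003). To our knowledge, the efficiency criterion, the correlation–elasticity threshold and Lemma 7 are new.

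## 3. Preliminaries

There are $n$ retailers and a finite set of supplier *types*, with $m$ suppliers of each type. Retailer $i$ links to a set $g_i$ of suppliers, and these sets form the network $g$. Supplier $j$ has degree $d(j)$. It is *active* if $d(j)>0$ and *vacant* otherwise. A link to $j$ costs $c_j\in[c,\beta c]$, which depends only on the type of $j$. Production is costless. The total output $T$ of the active suppliers sells at price $P(T)$ and gives consumers gross surplus $U(T)=\int_0^TP$.

**Assumption 1 (Inelastic Demand).** Let $\varepsilon\in(0,1)$ and $\gamma=1/\varepsilon$. The function $P$ is continuously differentiable on $[0,\infty)$ and vanishes at infinity. Its slope $-P'(q)$ lies between two positive multiples of $(1+q)^{-\gamma-1}$.

The leading example is $P(q)=(q_0+q)^{-1/\varepsilon}$, which is isoelastic demand with a fixed reserve $q_0>0$. Note that $U(\infty)<\infty$.

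**Assumption 2 (Disruptions).** Given a random state $\omega$, the supplies $S_j$ are independent, and identically distributed within each type. A supplier $j$ of type $\tau$ *survives* with probability $\theta_j=\theta_\tau(\omega)$. It then delivers a random amount in $[s,1]$, where $s>0$ is fixed. Otherwise it delivers nothing. The variable $\Theta=\max_\tau\theta_\tau$ is positive almost surely.

The last condition is a normalization, since states with $\Theta=0$ generate no revenue or surplus in any network.

**Assumption 3 (Large Market).** We have $m\ge c^{-3}$, and $c$ is small.

Letting $c\to0$ is equivalent to scaling up willingness to pay with costs held fixed. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. Constants may depend on $P$, $s$, $\beta$ and any primitives declared fixed. They never depend on $c$, $n$, $m$ or the network. Table 1 collects the notation for a set $A$ of suppliers; we omit $A$ when it is clear.

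**Table 1. Notation.**

| Symbol | Meaning |
|---|---|
| $K$, $N$ | number of members of $A$, and of surviving members |
| $T_A$, $\lambda_A$, $c(A)$ | sums over $A$ of $S_j$, $\theta_j$, $c_j$ |
| $R(A)$ | expected revenue, $\mathbb E[T_AP(T_A)]$ |
| $W(A)$ | welfare with one link per member, $\mathbb EU(T_A)-c(A)$ |
| $h(x)$ | $x(1+x)^{-\gamma}$ |
| $J(A)$ | $\mathbb E[\lambda_A(1+\lambda_A)^{-\gamma-1}]$ |
| $Z(A)$ | $\mathbb E[\sum_{j\in A}\theta_j^2(1+\lambda_A)^{-\gamma-1}]$ |
| $F(x)$, $I(k)$ | $\Pr(\Theta\le x)$ and $\mathbb Eh(k\Theta)$ |

We often use the bound $\lambda_A\le K\Theta$. The next lemma is proved in the Appendix.

**Lemma 1 (Conditional Moments).** *For fixed $b>0$ and $j\in A$,*
$$\mathbb E[(1+T_A)^{-b}\mid\omega]\asymp\mathbb E[(1+T_{A\setminus j})^{-b}\mid\omega]\asymp(1+\lambda_A)^{-b}.$$
*Moreover, $R(A)\asymp\mathbb Eh(\lambda_A)$. If $B$ is disjoint from $A$ and $0\le x\le\lambda_B(\omega)$, then*
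$$\mathbb E[U(T_A+T_B)-U(T_A)\mid\omega]\gtrsim x(1+\lambda_A+x)^{-\gamma}.\tag{1}$$

## 4. Network Formation and Welfare

### 4.1. Network Formation Game

**Definition 1 (Retailer Payoff and Equilibrium).** Given wholesale prices $w\ge0$, retailers choose their links simultaneously, before $\omega$ and the supplies are drawn. Retailer $i$ receives
$$\sum_{j\in g_i}\Big((P(T)-w_j)\frac{S_j}{d(j)}-c_j\Big).$$
An *equilibrium at $w$* is a pure or mixed Nash equilibrium of this game.

The game is finite, so equilibria exist. In the two-stage game, suppliers first announce $w$. Our efficiency results concern the marginal-cost prices $w=0$, which Amelkin and Vohra (2019) select for identical suppliers. A pure equilibrium at $w=0$ extends to a subgame-perfect equilibrium, because a supplier that raises its price can be replaced by a vacant one of its type. Our inefficiency results hold at all prices.

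**Definition 2 (Welfare and Loss).** For a network $g$, possibly random but independent of the state and supplies, let
$$R=\mathbb E[TP(T)],\qquad \operatorname{cost}(g)=\mathbb E\sum_jc_jd(j),\qquad W(g)=\mathbb EU(T)-\operatorname{cost}(g).$$
A network is *efficient* if it attains $W^{opt}=\max_gW(g)$. The *loss* of $g$ is $\mathcal L=W^{opt}-W(g)$. The network is *self-financing* if $\operatorname{cost}(g)\le R$.

Each retailer can secure zero by forming no links. Hence every equilibrium, at any prices or in the two-stage game, is self-financing. A self-financing network satisfies
$$\mathbb EK\le R/c\le U(\infty)/c.\tag{2}$$
We compare $\mathcal L$ with $R$ because, with inelastic demand, total surplus is dominated by the first few units and ratios of welfare levels are uninformative.

An efficient network has one link per active supplier, and at most $U(\infty)/c$ active suppliers. So $W^{opt}$ would not change if further suppliers of the existing types were available. We use such suppliers freely in comparisons and call them *fresh*.

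### 4.2. Nash Equilibrium Analysis

The following bound comes from summing simple deviations, as is usual in price-of-anarchy arguments (Vetta 2002).

**Lemma 2 (Equilibrium Loss).** *Let $\Theta_0$ be the maximum of $\theta_\tau$ over a fixed number of types. For all sufficiently large $n$, every equilibrium at $w=0$ satisfies, with $\kappa=R/c$,*
$$\mathbb E[\Theta_0(1+\kappa\Theta)^{-\gamma}]\lesssim c.\tag{3}$$
*If $\kappa>0$, then for every $x\ge1$,*
$$\mathcal L\lesssim\Pr(\Theta_0\le x/\kappa)+(1/x+1/n+c)R.\tag{4}$$

*Proof of Lemma 2.* Fix a type $\tau$. Let retailer $i$ follow its strategy and also link to a uniformly random supplier $j$ of that type. This costs at most $c_\tau$. If $j$ is already active, the revenue of $i$ does not fall. If $j$ is vacant, that revenue changes by
$$S_jP(T+S_j)-q_i\big(P(T)-P(T+S_j)\big),$$
where $q_i$ is the quantity that $i$ previously sold. We have $\sum_iq_i=T$ and $T(P(T)-P(T+S_j))\le CS_jP(T+1)$. So the change, averaged over retailers, is at least $(1-C/n)S_jP(T+1)$.

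By (2) and Assumption 3, $j$ is active with probability $O(c^2)$. None of these deviations is profitable. Hence a fresh supplier $j$ of any type satisfies
$$\mathbb E[S_jP(T+1)]\le\big(1+O(1/n+c)\big)c_j.\tag{5}$$
Lemma 1 then gives
$$\mathbb E[\Theta_0(1+\lambda)^{-\gamma}]\lesssim c.\tag{6}$$
By (2), $K\le2\kappa$ with probability at least $1/2$, independently of $\omega$. On that event $\lambda\le2\kappa\Theta$, so (6) implies (3).

Now let $O$ be an efficient set made of fresh suppliers. Since $U$ is increasing and concave,
$$U(T_O)\le U(T_O+1)\le U(T)+P(T)+P(T+1)(T_O-T).$$
Using $\operatorname{cost}(g)\le R$ and then (5), we obtain
$$\begin{aligned}\mathcal L&\le\mathbb EP(T)+\big(\mathbb E[T_OP(T+1)]-c(O)\big)+\mathbb E\big[T(P(T)-P(T+1))\big]\\&\lesssim\mathbb EP(T)+(1/n+c)\,c(O).\end{aligned}$$
Because $\mathcal L\ge0$, we also have $c(O)\le R+\mathbb E[U(\infty)-U(T)]\lesssim R+\mathbb EP(T)$. Finally,
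$$\mathbb EP(T)\asymp\mathbb E(1+\lambda)^{-\gamma}\le\Pr(\Theta_0\le x/\kappa)+\frac\kappa x\,\mathbb E[\Theta_0(1+\lambda)^{-\gamma}].$$
The last term is $O(R/x)$ by (6). This proves (4). ∎

### 4.3. Central Planner

**Definition 3 (Under-Diversification).** Let $\delta\in(0,1]$. A set $A$ is *$\delta$-deficient* if either $c(A)\ge(1+\delta)R(A)$, or some fresh set $B$ with $|B|\ge\delta|A|$ satisfies
$$W(A\cup B)-W(A)\ge\delta\big[(1+\delta)R(A)-c(A)\big].$$
The market is *under-diversified with margin $\delta$* if every set is $\delta$-deficient.

Deficiency is preserved when $\delta$ decreases. The next lemma explains the terminology.

**Lemma 3 (Consequences of Under-Diversification).** *If the market is under-diversified with margin $\delta$, then:*

1. *Every self-financing network has $\mathcal L\ge\delta^2R$. This includes every equilibrium, for any prices and any $n$.*
2. *Every efficient network costs at least $1+\delta$ times its revenue.*
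3. *Every nonempty deterministic self-financing network gains at least $\delta^2R$ in welfare by activating some set of at least $\delta K$ vacant suppliers.*

*Proof of Lemma 3.* Every set satisfies $W^{opt}-W(A)\ge\delta[(1+\delta)R(A)-c(A)]$. Taking expectations over the active set gives the first claim. Taking $A$ efficient gives the second. For the third, $c(A)\le R$, so the set $B$ of Definition 3 exists. Both $A$ and $B$ have at most $U(\infty)/c$ members, so $B$ can be chosen among the vacant suppliers. ∎

It suffices to check deficiency for large sets. Indeed, if $|A|<K_0$, one fresh supplier of type $\tau$ raises welfare by at least $sP(K_0)\mathbb E\theta_\tau-\beta c$, while $R(A)\le U(\infty)$. So for small $c$, all such sets are $\delta$-deficient with $\delta$ independent of $c$.

For large sets we use $J$ and $Z$. The quantity $J$ measures the surplus that revenue fails to capture. The quantity $Z$ measures how often a supplier and a copy of it both survive a shortage.

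**Lemma 4 (Copying the Supply Base).** *For each $\delta_1>0$ there are $\zeta,\delta>0$ and $K_0$ such that every set with $K\ge K_0$, $J\ge\delta_1R$ and $Z\le\zeta R$ is $\delta$-deficient.*

*Proof of Lemma 4.* Let $H$ be a uniformly random subset of $A$ of integer size $\alpha K$. Let $B$ contain a fresh copy $j'$ of each $j\in H$. By concavity,
$$U(T_A+T_B)-U(T_A)\ge\sum_{j\in H}\big[U(T_A+T_B)-U(T_A+T_B-S_{j'})\big].$$
Condition on $\omega$ and on $j\in H$. Exchanging $S_j$ with $S_{j'}$ shows that the $j$th term has the same expectation as
$$\int_0^{S_j}P(T_{A\setminus j}+T_B+x)\,dx .$$
By Assumption 1, this integral is at least
$$S_jP(T_A)+\big(C^{-1}S_j^2-CS_jT_B\big)(1+T_{A\setminus j})^{-\gamma-1}.$$
The variables $S_j$, $T_B$ and $T_{A\setminus j}$ are conditionally independent, and $T_B$ has conditional mean at most $\theta_j+\alpha\lambda$. Apply Lemma 1 and sum over $j$, noting that $\Pr(j\in H)=\alpha$ and $\lambda^2(1+\lambda)^{-\gamma-1}\le h(\lambda)$. For some constant $C_1\ge1$ and some realization of $B$,
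$$W(A\cup B)-W(A)\ge\alpha\big[R-c(A)+J/C_1-C_1Z-C_1\alpha R\big].$$
Set $\zeta=\min\{1,\delta_1/(4C_1^2)\}$. If $K\ge2/\zeta$, we can choose $\alpha\in[\zeta/2,\zeta]$. The bracket is then at least $(1+\delta_1/(2C_1))R-c(A)$, so $\delta=\zeta/2$ works. ∎

## 5. Network Formation Under Arbitrary Common Shocks

In this section the types and their joint law are fixed. We first give a condition for under-diversification at a single market size.

**Lemma 5 (Under-Diversification at One Scale).** *There is a constant $C_0$ such that for each $M\ge1$ there is $\delta>0$ with the following property. If $k$ is sufficiently large, $c=I(k)/k$, and*
$$\Pr(1\le k\Theta\le M)\ge C_0I(k),\tag{7}$$
*then the market is under-diversified with margin $\delta$.*

*Proof of Lemma 5.* Let $\nu>0$ be small; it will depend on $M$. Implied constants below depend on neither $\nu$ nor $M$. It suffices to consider sets $A$ with $K\ge K_0\ge1/\nu$ and $c(A)\le2R$. In particular, $cK\le2R$.

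For $y\ge\nu K$, let $B_y$ consist of $\lceil y\rceil$ fresh suppliers of each type. Then $\lambda_{B_y}\ge y\Theta$ and $c(B_y)\lesssim cy$. If some $B_y$ raises welfare by at least $\nu R$, then $A$ is $(\nu/2)$-deficient. Assume that none does. Apply (1) with $x=\lambda$, with $x=1$, and with $x=K\Theta$. For all $y\ge\nu K$, this gives
$$\begin{aligned}\mathbb E[h(\lambda);\,\lambda\le y\Theta]&\lesssim\nu R+cy,\\ \Pr(\lambda<1\le y\Theta)&\lesssim\nu R+cy,\\ I(K)&\lesssim\nu R+cK.\end{aligned}\tag{8}$$
The first line implies
$$\mathbb E[h(\lambda);\,\lambda\le uK\Theta]\lesssim uR\qquad\text{for all }u\ge\nu.\tag{9}$$

Fix a constant $\eta\le1$ so small that the bound in (9) at $u=\eta$ is at most $\frac13\mathbb Eh(\lambda)$, and require $\nu\le\eta$. On the event $\lambda>\eta K\Theta$ we have $h(\lambda)\le\eta^{-\gamma}h(K\Theta)$. Therefore $R\lesssim I(K)$. For small $\nu$, the third line of (8) now gives $R\lesssim cK$.

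We bound $J$ from below in two cases, separated by a large constant $D$.

*Case 1: $K>Dk$.* If $\lambda>D$, then $K\Theta>D$ and $K\Theta>Dk\Theta$. Thus $K\Theta\ge D(1+k\Theta)/2$, and
$$\mathbb E[h(\lambda);\,\lambda>D,\ \lambda>\eta K\Theta]\lesssim D^{-\gamma}K\,\mathbb E[\Theta(1+k\Theta)^{-\gamma}]=D^{-\gamma}cK\lesssim D^{-\gamma}R.$$
Fix $D$ so that this is at most $\frac13\mathbb Eh(\lambda)$. At least a third of $\mathbb Eh(\lambda)$ then comes from the event $\lambda\le D$. Hence $J\gtrsim R$.

*Case 2: $K\le Dk$.* Here $R\lesssim ck=I(k)$. Require $\nu\le1/D$, so that (8) applies with $y=k$. It gives
$$\Pr(\lambda<1\le k\Theta)\le(C_0-1)I(k)$$
for a constant $C_0$ that does not depend on $M$. By (7), the event $\{\lambda\ge1,\ k\Theta\le M\}$ has probability at least $I(k)\gtrsim R$. On this event $1\le\lambda\le DM$. Hence $J\gtrsim(1+DM)^{-\gamma-1}R$.

In both cases $J\ge\delta_1R$, where $\delta_1$ depends on $M$ but not on $\nu$. Finally, $\sum_j\theta_j^2\le\Theta\lambda$, so (9) gives
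$$Z\le\mathbb E\Big[h(\lambda)\frac{\Theta}{1+\lambda}\Big]\le\mathbb E[h(\lambda);\,\lambda\le\nu K\Theta]+\frac{\mathbb Eh(\lambda)}{\nu K}\lesssim\Big(\nu+\frac1{\nu K}\Big)R.$$
Choose $\nu$ small, then $K_0$ large, and apply Lemma 4. ∎

The next lemma, proved in the Appendix, shows that Lemmas 2 and 5 together cover every law.

**Lemma 6 (Tail Dichotomy).** *Suppose that $F(1/k)/I(k)$ does not tend to zero as $k\to\infty$. Then for every $C_0$ there is $M$ such that (7) holds for arbitrarily large $k$.*

**Theorem 1 (Efficiency Criterion).** *Under Assumptions 1–3, fix the types and their joint law, and let $\Xi=\Theta^{1-1/\varepsilon}$. The following are equivalent.*

*(a) As $y\to\infty$,*
$$\frac{y\Pr(\Xi\ge y)}{\mathbb E[\Xi;\,\Xi<y]}\to0.$$

*(b) As $c\to0$ and $n\to\infty$, at any relative rate, $\mathcal L/R\to0$ uniformly over equilibria at $w=0$.*

*(c) There are self-financing networks, one for each small $c$, with $\mathcal L/R\to0$ as $c\to0$.*

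*If these statements fail, the market is under-diversified with a fixed margin along a sequence $c\to0$.*

*Proof of Theorem 1.* Put $y=k^{\gamma-1}$, so that $\Pr(\Xi\ge y)=F(1/k)$. The part of $I(k)$ coming from $\Theta>1/k$ is of order $y^{-1}\mathbb E[\Xi;\Xi<y]$. The remaining part is at most $F(1/k)$. Hence (a) is equivalent to
$$F(1/k)=o(I(k)).\tag{10}$$

Assume (10), and apply Lemma 2 with $\Theta_0=\Theta$. By (3), $\kappa\to\infty$ uniformly over equilibria, and $R=\kappa c\gtrsim I(\kappa)$. For fixed $x\ge1$ we have $I(\kappa/x)\le x^{\gamma-1}I(\kappa)$, so $F(x/\kappa)=o(R)$. Then (4) gives $\limsup\mathcal L/R\lesssim1/x$. Since $x$ is arbitrary, (b) follows.

Statement (b) implies (c), because equilibria exist and are self-financing.

If (10) fails, Lemmas 5 and 6 give under-diversification with a fixed margin along a sequence $c=I(k)/k\to0$. Lemma 3 then rules out (c). ∎

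Condition (a) is Feller's condition for sums of independent copies of $\Xi$ to obey a weak law of large numbers under some normalization (Feller 1971, Sec. VII.7). It holds whenever $\mathbb E\Xi<\infty$. Up to scale, $\Xi$ is the revenue that a continuum of the least affected suppliers would earn under isoelastic demand.

Recall that $F$ is *regularly varying at zero with index $a$* if $F(yx)/F(x)\to y^a$ as $x\downarrow0$, for every $y>0$.

**Theorem 2 (Correlation–Elasticity Threshold).** *In the setting of Theorem 1, let $F$ be regularly varying at zero with index $a\in(0,\infty)$, and put $\rho^*=1/(1+a)$.*

1. *If $\rho^*\le\varepsilon$, then statements (a)–(c) hold.*
2. *If $\rho^*>\varepsilon$, then the market is under-diversified with a fixed margin for all sufficiently small $c$.*

*Proof of Theorem 2.* The measures $\Pr(k\Theta\in dy)/F(1/k)$ have distribution functions converging to $y^a$. Potter's bounds (Bingham et al. 1987, Theorem 1.5.6) give $F(y/k)\lesssim y^{a'}F(1/k)$ for any fixed $a'>a$, all $y\ge1$ and all large $k$. Therefore, for continuous $f\ge0$ on $[0,\infty)$,
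$$\frac{\mathbb Ef(k\Theta)}{F(1/k)}\to\int_0^\infty f(y)\,ay^{a-1}\,dy\tag{11}$$
in each of two cases. If the integral is infinite, (11) follows by restricting to bounded intervals. If $f(y)=O(y^{-b})$ for some $b>a$, it follows by bounding the tail over dyadic intervals.

Take $f=h$. The integral is infinite exactly when $a\ge\gamma-1$, that is, when $\rho^*\le\varepsilon$. In that case (10) holds.

Otherwise $I(k)\asymp F(1/k)$, while $\Pr(1\le k\Theta\le M)/F(1/k)\to M^a-1$. So for a large fixed $M$, condition (7) holds for all large $k$. The function $I(k)/k$ is continuous and decreases to zero. Hence Lemma 5 covers every small $c$. ∎

## 6. Network Formation Under Gaussian Disruptions

**Definition 4 (Gaussian Disruptions).** A supplier $j$ of type $\tau$ survives when $X_j=Y_\tau+\sigma_\tau\xi_j$ exceeds a threshold $t_\tau$. The state $\omega=(Y_\tau)$ is a centered Gaussian vector with covariances $\rho_{\tau\tau'}$. The $\xi_j$ are standard normal and independent of each other and of $\omega$, and $\sigma_\tau^2=1-\rho_{\tau\tau}>0$.

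Thus $\rho_{\tau\tau'}$ is the latent correlation between distinct suppliers of types $\tau$ and $\tau'$. With $\Phi$ the standard normal distribution function, $\theta_\tau=\Phi((Y_\tau-t_\tau)/\sigma_\tau)$.

### 6.1. A Fixed Set of Types

**Theorem 3 (Gaussian Threshold).** *Under Assumptions 1–3, fix the types and their Gaussian disruption law. Let*
$$V=\min\Big\{\operatorname{Var}\Big(\sum_\tau x_\tau Y_\tau/\sigma_\tau\Big):x\ge0,\ \sum_\tau x_\tau=1\Big\}.$$
*Then both conclusions of Theorem 2 hold with $\rho^*=V/(1+V)$.*

*Proof of Theorem 3.* Let $G=\sum_\tau x_\tau Y_\tau/\sigma_\tau$ attain the minimum. Then
$$\Phi^{-1}(\Theta)=\max_\tau(Y_\tau-t_\tau)/\sigma_\tau\ge G-O(1).$$
If $V=0$, then $\Theta$ is bounded away from zero and (a) holds.

Suppose $V>0$, and put $\psi(u)=-\log F(\Phi(-u))$. The inequality above gives $\psi(u)\ge(1-o(1))u^2/(2V)$ as $u\to\infty$. The first-order conditions give $\operatorname{Cov}(Y_\tau/\sigma_\tau,G)\ge V$. So $Y_\tau/\sigma_\tau=b_\tau G+G_\tau$, with $b_\tau\ge1$ and $(G_\tau)$ independent of $G$. For a large constant $C$, the event
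$$\{G\le-u-C\}\cap\{G_\tau-t_\tau/\sigma_\tau\le C\text{ for all }\tau\}$$
implies $\Theta\le\Phi(-u)$, which gives the matching upper bound on $\psi$.

Gaussian measures are log-concave (Prékopa 1973), so $\psi$ is convex. Since $\psi(u)\sim u^2/(2V)$, its one-sided derivatives are asymptotic to $u/V$. The derivative of $-\log\Phi(-u)$ is asymptotic to $u$. Hence $d\log F(x)/d\log x\to1/V$, and Theorem 2 applies with $a=1/V$. ∎

With one type of correlation $\rho$, we get $\rho^*=\rho$. With $\ell$ independent regions, each of internal correlation $\rho$, the market is asymptotically efficient exactly when
$$\ell\ge\frac{\rho(1-\varepsilon)}{\varepsilon(1-\rho)}.$$
Access to more regions can therefore remove the limiting inefficiency. Making suppliers individually more reliable, by lowering the thresholds $t_\tau$, cannot.

### 6.2. Arbitrarily Many Types

The constants in Theorem 3 depend on the types. We now remove this dependence, so that every active supplier may even be of a different type. We use two classical results.

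- *Gaussian isoperimetry* (Borell 1975). If $f$ is a $1$-Lipschitz function of a standard Gaussian vector and $\Pr(f\le z)=\Phi(-r)$, then $\Pr(f\le z-u)\le\Phi(-r-u)$ for $u\ge0$. For $r>0$, the right side is at most $e^{-ru}\Phi(-r)$.
- *Slepian's inequality* (Slepian 1962). For a centered Gaussian vector with unit variances, $\Pr(X_j\le t_j\text{ for all }j)$ does not decrease when the correlations increase.

**Lemma 7 (Expected Shortfall).** *Let $X$ be a nondegenerate centered Gaussian vector with unit variances and pairwise correlations in $[\rho_-,\rho_+]\subset[0,1]$. Let $|t_j|\le\bar t$ and $N=\#\{j:X_j>t_j\}$. If $L\ge1$ is an integer and $\Pr(N\le L)=\Phi(-r)$ with $r>0$, then*
$$\rho_--e(r)\le\mathbb E\Big[1-\frac NL\ \Big|\ N\le L\Big]\le\rho_++e(r),\qquad e(r)=\frac{\bar t+1}{r}+\frac1{r^2}.$$

*Proof of Lemma 7.* For $z\le0$, define
$$N_z=\#\{j:X_j>t_j+z\},\qquad\chi_j=\mathbf 1\{X_j>t_j+z,\ N_z\le L\},\qquad Q(z)=\sum_j\mathbb E[X_j\chi_j].$$
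The $k$th largest of the variables $X_j-t_j$ has density
$$f_k(z)=\sum_i\Phi'(t_i+z)\Pr\big(\#\{j\ne i:X_j>t_j+z\}=k-1\mid X_i=t_i+z\big).$$

The density $\varphi$ of $X$ satisfies $x\varphi(x)=-\Sigma\nabla\varphi(x)$, where $\Sigma$ is the correlation matrix. As a function of $x_i$, each $\chi_j$ is a step function whose only possible jump is at $t_i+z$. Integration by parts therefore gives
$$Q(z)=\sum_i\Phi'(t_i+z)\,\mathbb E\Big[\sum_j\Sigma_{ij}\Delta_i\chi_j\ \Big|\ X_i=t_i+z\Big],$$
where $\Delta_i$ denotes the jump as $X_i$ crosses upward.

Suppose $k-1$ other coordinates are above their thresholds. If $k\le L$, then $\chi_i$ jumps by $+1$ and nothing else changes. If $k=L+1$, then $\chi_i$ stays zero and exactly $L$ other indicators jump by $-1$. For larger $k$ nothing changes. Consequently,
$$L\rho_-f_{L+1}(z)\le\sum_{k\le L}f_k(z)-Q(z)\le L\rho_+f_{L+1}(z).$$
Integrate over $z\le0$, using $\int_{-\infty}^0f_k=\Pr(N\le k-1)$:
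$$L\rho_-\Pr(N\le L)\le\mathbb E(L-N)_+-\int_{-\infty}^0Q\le L\rho_+\Pr(N\le L).\tag{12}$$

It remains to bound $Q(-u)$ for $u\ge0$. On $\{\chi_j=1\}$ we have $X_j\ge-\bar t-u$. Since the correlations are nonnegative, the probability that at most $L-1$ other coordinates exceed their thresholds is nonincreasing in $X_j$. So
$$\mathbb E[X_j\mid\chi_j=1]\le\mathbb E[X_j\mid X_j>t_j-u]\le\bar t+1.$$
Also $\sum_j\chi_j\le L\,\mathbf 1\{N_{-u}\le L\}$. Order statistics are $1$-Lipschitz functions of the underlying standard Gaussian vector, so isoperimetry gives
$$|Q(-u)|\le(\bar t+1+u)L\Pr(N_{-u}\le L)\le(\bar t+1+u)e^{-ru}L\Pr(N\le L).$$
Integrate over $u$, substitute into (12), and divide by $L\Pr(N\le L)$. ∎

**Theorem 4 (Uniform Gaussian Threshold).** *Under Assumptions 1–3, fix $0<\rho_-\le\rho_+<1$ and $\bar t$. Consider Gaussian disruptions with any finite number of types, where all $\rho_{\tau\tau'}\in[\rho_-,\rho_+]$ and all $|t_\tau|\le\bar t$.*

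1. *If $\rho_+<\varepsilon$, then $\mathcal L/R\to0$ as $c\to0$ and $n\to\infty$, uniformly over these markets and their equilibria at $w=0$.*
2. *If $\rho_->\varepsilon$, there are $\delta,\bar c>0$ such that each of these markets with $c<\bar c$ is under-diversified with margin $\delta$.*

*Proof of Theorem 4.* Constants and rates here depend only on $P,s,\beta,\rho_\pm$ and $\bar t$.

*Part 1.* Apply Lemma 2 with $\Theta_0=\theta_\tau$ for a single type. Since $\mathbb E\theta_\tau\ge\Phi(-\bar t)$, inequality (3) gives $\kappa\to\infty$ and $R\gtrsim\kappa^{1-\gamma}$. Choose $b$ with $\gamma-1<b<(1-\rho_+)/\rho_+$. Normal tail bounds give
$$\Pr(\theta_\tau\le y)=\Phi\Big(\frac{t_\tau+\sigma_\tau\Phi^{-1}(y)}{\sqrt{\rho_{\tau\tau}}}\Big)\lesssim y^b.$$
So $\Pr(\theta_\tau\le x/\kappa)=o(R)$ for each fixed $x$, and (4) proves the claim.

*Part 2.* By Lemma 4, it suffices to show that $J\gtrsim R$ and $Z=o(R)$, uniformly over sets $A$ as $K\to\infty$. Write $Y_j$ for the factor of the type of $j$, and let $p_L=\Pr(N\le L)$.

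*Step 1: Two rough bounds.* Fix $y>0$. By Markov's inequality, with probability at least $1-2\Phi(-y)$, at least half the members of $A$ have $Y_j\ge-y$. On that event $\lambda/K$ is at least a positive number that depends only on $y$. Together with the Chernoff bound $\Pr(N\le\lambda/2\mid\omega)\le e^{-\lambda/8}$, this shows that
$$\Pr(\lambda\le L)\to0\quad\text{and}\quad p_L\to0\qquad\text{as }K\to\infty,\ L/K\to0.\tag{13}$$

The maximum of $K$ standard normals is at most $\sqrt{2\log2K}$ with probability at least $1/2$. Comparing $X$ by Slepian's inequality with the vector of constant correlation $\rho_-$, we get
$$p_0\ge\frac12\Phi\Big(-\frac{\bar t+\sqrt{2(1-\rho_-)\log2K}}{\sqrt{\rho_-}}\Big)=K^{-(1-\rho_-)/\rho_--o(1)}.\tag{14}$$

*Step 2: $J\gtrsim R$.* Choose $\rho'\in(\varepsilon,\rho_-)$ and put $b=1/\rho'-1$. Then $(1-\rho_-)/\rho_-<b<\gamma-1$. Let $H_L=\mathbb E(L-N)_+=p_0+\dots+p_{L-1}$. By Lemma 7, there is a constant $\bar p>0$ such that
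$$\rho'Lp_L\le H_L\le\tfrac12(1+\rho_+)Lp_L\qquad\text{whenever }L\ge1\text{ and }p_L\le\bar p.\tag{15}$$

In this range, $H_{L+1}=H_L+p_L\le(1+1/(\rho'L))H_L$. Iterating from $H_1=p_0$ gives $H_L\lesssim L^{1/\rho'}p_0$, and hence
$$p_L\lesssim L^bp_0.\tag{16}$$
If instead $p_L>\bar p$, then $L\gtrsim K$ by (13), and (16) follows from (14). Thus (16) holds for all $L\ge1$. Since $b<\gamma-1$,
$$R\lesssim\mathbb E[N^{1-\gamma};\,N\ge1]\le\sum_{i\ge0}2^{i(1-\gamma)}p_{2^{i+1}}\lesssim p_0.$$

By (13), we may use (15) with $L=1$. Its upper bound gives $p_0\lesssim p_1-p_0=\Pr(N=1)$. Finally,
$$\Pr(N=1\mid\omega)=\sum_j\theta_j\prod_{i\ne j}(1-\theta_i)\le\lambda e^{1-\lambda}\lesssim\lambda(1+\lambda)^{-\gamma-1}.$$
Therefore $R\lesssim J$.

*Step 3: $Z=o(R)$.* Fix $M\ge1$, and let $K>M$. The event $\lambda>M$ contributes $O(R/M)$ to $Z$. We claim that, uniformly in $j\in A$,
$$\mathbb E[\theta_j^2;\,\lambda\le M]\le o(1)\,\mathbb E[\theta_j;\,\lambda\le M].\tag{17}$$

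Write $Y_i=b_iY_j+Y_i^\perp$, with $Y^\perp$ independent of $Y_j$. Every $b_i$ is at least $\rho_-$. Given $Y^\perp$, the sum $\lambda$ increases continuously from $0$ to $K$ with $Y_j$. So $\{\lambda\le M\}=\{Y_j\le y^*(Y^\perp)\}$ for some function $y^*$. This function is $(1/\rho_-)$-Lipschitz in the maximum norm. Each $Y_i^\perp$ has variance at most one, so $y^*$ is also $(1/\rho_-)$-Lipschitz in the underlying standard Gaussian vector.

Let $\pi(y)=\Pr(y^*\ge y)=\Pr(\lambda\le M\mid Y_j=y)$, and fix $y_0<-\bar t$. By (13),
$$\pi(y_0-1)\le\frac{\Pr(\lambda\le M)}{\Pr(Y_j\le y_0-1)}\to0.$$
Isoperimetry applied to $-\rho_-y^*$ then gives $\pi(y_0)\le o(1)\pi(y_0-1)$. Splitting at $Y_j=y_0$, we have
$$\mathbb E[\theta_j^2;\,\lambda\le M]\le\Phi(y_0+\bar t)\,\mathbb E[\theta_j;\,\lambda\le M]+\pi(y_0).$$
On the other hand,
$$\mathbb E[\theta_j;\,\lambda\le M]\ge\pi(y_0-1)\,\mathbb E[\theta_j;\,Y_j\le y_0-1].$$
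For fixed $y_0$, the last expectation is bounded below by a positive constant. Letting $K\to\infty$ and then $y_0\to-\infty$ proves (17).

Summing (17) over $j$ bounds the contribution of $\lambda\le M$ to $Z$ by $o(1)\mathbb E[\lambda;\lambda\le M]=o(R)$. Since $M$ is arbitrary, $Z=o(R)$. ∎

Step 2 shows that $R\lesssim\Pr(N=1)$. Above the threshold, every large supply base thus earns a constant fraction of its expected revenue in states where *exactly one* supplier survives.

## 7. Network Formation with Identical Suppliers

Now fix a single type with linking cost $c$. Assume that a survivor's yield does not depend on $\omega$. Let $v(K)=R(A)/K$ be the revenue per supplier when $|A|=K$. Let $\hat v(K)$ be the expected gross surplus added by the $K$th supplier. Both functions decrease strictly to zero, and $\hat v>v$. Define
$$K^*=\max\{K:v(K)\ge c\},\qquad K^{opt}=\max\{K:\hat v(K)\ge c\}.$$
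It is efficient to use $K^{opt}$ suppliers. No deterministic self-financing network has more than $K^*$.

Let $Q_1,Q_2,\dots$ be independent survivor yields, with partial sums $\bar Q_k$. The private and social values of a $k$th survivor are
$$r_k=\mathbb E[Q_kP(\bar Q_k)]\quad<\quad\hat r_k=\mathbb E[U(\bar Q_k)-U(\bar Q_{k-1})].$$

**Theorem 5 (Number of Missing Suppliers).** *In this setting, let $F$ be regularly varying at zero with index $a\in(0,\infty)$, and put $\rho^*=1/(1+a)$. For small $c$ and $n\ge K^*$, there is a pure equilibrium at $w=0$ with $K^*$ active suppliers. As $c\to0$:*

1. *If $\rho^*\le\varepsilon$, then $K^{opt}/K^*\to1$. The gap $K^{opt}-K^*$ is bounded when $\rho^*<\varepsilon/(1+\varepsilon)$. It equals $(K^*)^{1+1/\varepsilon-1/\rho^*+o(1)}$ when $\varepsilon/(1+\varepsilon)<\rho^*\le\varepsilon$.*
2. *If $\rho^*>\varepsilon$, then*
$$\frac{K^{opt}}{K^*}\to\Lambda^{\rho^*},\qquad\Lambda=\frac{\sum_{k\ge1}\hat r_k\,\Gamma(k+a)/\Gamma(k)}{\sum_{k\ge1}r_k\,\Gamma(k+a)/\Gamma(k)}>1.$$
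*The efficient network's ratio of revenue to cost tends to $1/\Lambda$.*

*Proof of Theorem 5.* Write $J(K)$ for $J(A)$ with $|A|=K$. Assumption 1 and Lemma 1 give
$$v(K)\asymp\frac{I(K)}K,\qquad\hat v(K)-v(K)\asymp\frac{J(K)}K,\qquad v(K)-v(K+1)\asymp\frac{I(K)-J(K)}{K^2}.\tag{18}$$
Thus $v(K+1)/v(K)\to1$, and $v(K^*-1)<2c$ for small $c$.

Match $K^*$ retailers with $K^*$ distinct suppliers. A deviating retailer faces $K'\in\{K^*-1,K^*\}$ suppliers activated by others. A link to any of them earns at most $v(K^*-1)/2-c<0$ and does not affect the price. Opening $\ell\ge1$ exclusive links earns $\ell(v(K'+\ell)-c)$. This is negative if $K'+\ell>K^*$, and otherwise equals the retailer's current payoff, which is nonnegative. So the matching is an equilibrium.

*Part 1.* For every $x\ge1$ we have $J(K)\le F(x/K)+I(K)/x$. So (10) implies $J=o(I)$. By (18),
$$\log\frac{v(K)}{v(K+1)}\asymp\frac1K,\qquad\log\frac{\hat v(K)}{v(K)}\asymp\frac{J(K)}{I(K)}.$$
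Combine these with $\hat v(K^{opt})\ge c>v(K^*+1)$ and $v(K^*)\ge c>\hat v(K^{opt}+1)$. We obtain $K^{opt}\sim K^*$ and
$$1+K^{opt}-K^*\asymp1+K^*J(K^*)/I(K^*).$$

We always have $I(K)\gtrsim K^{1-\gamma}$. For $0<b<\gamma-1\le a$, we also have $I(K)\le K^{-b}\mathbb E\Theta^{-b}$, and this moment is finite. Hence $I(K)=K^{1-\gamma+o(1)}$. If $a>\gamma$, then $J(K)\le K^{-\gamma}\mathbb E\Theta^{-\gamma}$, so the gap is bounded. If $a<\gamma$, then (11) gives $J(K)\asymp F(1/K)=K^{-a+o(1)}$. The gap is then $(K^*)^{\gamma-a+o(1)}$, as claimed.

*Part 2.* Fix $k$. As a function of $y=K\Theta$, the binomial probability $\Pr(N=k\mid\omega)$ converges locally uniformly to $e^{-y}y^k/k!$. It is also bounded by a multiple of $e^{-y/2}$. The argument for (11) gives
$$\frac{\Pr(N=k)}{F(1/K)}\to\frac{a\,\Gamma(k+a)}{k!}.$$

By symmetry, $Kv(K)=\sum_kkr_k\Pr(N=k)$, and the same identity holds for $\hat v$ and $\hat r_k$. Both $kr_k$ and $k\hat r_k$ are $O(k^{1-\gamma})$. Choose $b\in(a,\gamma-1)$. By Lemma 1 and (11), the terms with $k>L$ contribute at most a constant times
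$$L^{b+1-\gamma}\,\mathbb E(1+N)^{-b}\lesssim L^{b+1-\gamma}F(1/K).$$
We may therefore pass to the limit term by term:
$$v(K)\sim\frac{aF(1/K)}K\sum_{k\ge1}r_k\frac{\Gamma(k+a)}{\Gamma(k)},\qquad\hat v(K)\sim\Lambda v(K).$$
So $v$ is decreasing and regularly varying with index $-1/\rho^*$. Both claims now follow from $c\sim v(K^*)\sim\Lambda v(K^{opt})$. ∎

For example, take $P(q)=(1+q)^{-3}$, unit yields and Gaussian correlation $1/2$. Then $a=1$ and
$$\Lambda=\frac{\frac12\sum_{k\ge1}k^{-2}}{\sum_{k\ge1}(k^{-2}-k^{-3})}\approx1.857.$$
In the limit, the planner uses about 36% more suppliers than the market can finance, and the efficient network recovers about 54% of its cost. Neither limit depends on the individual failure probability.

## 8. Conclusion

For inelastic power-law demand, we have determined exactly when under-diversification survives in a large supply chain. With Gaussian disruptions, it survives when the correlation $\rho^*$ that remains after the best mixing of supplier types exceeds the elasticity of demand. In that case, neither more retailers nor different wholesale prices remove it, because sales do not cover the cost of the efficient network.

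The results are asymptotic, and losses are measured relative to revenue. They assume that scarcity prices are uncapped and that all realized output is sold, as in the original game. If survivors could withhold output, their private returns in a shortage would change, and so might the direction of the distortion.

## Appendix. Proofs

*Proof of Lemma 1.* Condition on $\omega$ throughout. Since $\mathbb ET_A\le\lambda_A$, Jensen's inequality gives $\mathbb E(1+T_A)^{-b}\ge(1+\lambda_A)^{-b}$. Since $T_A\ge sN$, the Chernoff bound gives
$$\mathbb E(1+T_A)^{-b}\le(1+s\lambda_A/2)^{-b}+e^{-\lambda_A/8}\lesssim(1+\lambda_A)^{-b}.$$
Removing one supplier changes $1+T_A$ by a factor of at most two. This proves the first claim.

Assumption 1 gives $P(q)\asymp(1+q)^{-\gamma}$. By independence, $\mathbb E[S_jP(T_A)]\asymp\theta_j(1+\lambda_A)^{-\gamma}$ for $j\in A$. Summing over $j$ and averaging over $\omega$ gives $R(A)\asymp\mathbb Eh(\lambda_A)$.

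For (1), we may assume $x>0$. Keep the output of each member of $B$ independently with probability $x/\lambda_B$. Call the retained total $T'$; its survival probabilities sum to $x$. Then
$$U(T_A+T_B)-U(T_A)\ge T'P(T_A+T').$$
The preceding estimate, applied to the thinned supplies, shows that the right side has expectation of order $x(1+\lambda_A+x)^{-\gamma}$. ∎

*Proof of Lemma 6.* We prove the contrapositive. Suppose there is $C_0$ such that, for every $M$,
$$\Pr(1\le k\Theta\le M)\le C_0I(k)\qquad\text{for all large }k.\tag{19}$$
Put $I_i=I(2^i)\in(0,1]$. We have $h(x)\asymp x$ for $x\le1$ and $h(x)\asymp x^{1-\gamma}$ for $x\ge1$. Summing geometric series gives, uniformly in $i$, $\ell\ge1$ and $y>0$,
$$\sum_{|u|\le\ell}h(2^{i+u}y)\lesssim h(2^{i-\ell}y)+h(2^{i+\ell}y)+\mathbf 1\{1\le2^{i+\ell}y\le4^\ell\}.$$

Set $y=\Theta$, take expectations, and use (19). Write $E_\ell=\sum_{|u|\le\ell}I_{i+u}$. There is a constant $C$, independent of $\ell$, such that for each $\ell\ge1$ and all large $i$,
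$$E_\ell\le C(I_{i-\ell}+I_{i+\ell})=C(E_\ell-E_{\ell-1}).$$
Hence $E_\ell\ge(1+1/C)E_{\ell-1}$. Iterating gives $(1+1/C)^\ell I_i\le C(I_{i-\ell}+I_{i+\ell})$. Fix $\ell$ with $(1+1/C)^\ell\ge4C$. Then
$$2I_i\le\max\{I_{i-\ell},I_{i+\ell}\}\qquad\text{for all large }i.$$

If $I_{i+\ell}\ge2I_i$ for one such $i$, this inequality forces $I_{i+2\ell}\ge2I_{i+\ell}$, and so on. That contradicts boundedness. Therefore $I_i\le I_{i-\ell}/2$ for all large $i$. Since also $I_{i+1}\le2I_i$, we get $\sum_{i'\ge i}I_{i'}=O(I_i)$.

Fix an integer $u\ge1$, and apply (19) with $k=2^{i+u\ell}$ and $M=2^{u\ell}$. For large $i$,
$$\Pr(2^{-i-1}<\Theta\le2^{-i})\le C_0I_{i+u\ell}\le C_02^{-u}I_i.$$
Since $u$ is arbitrary, the left side is $o(I_i)$. Summing over $i'\ge i$ and using $\Theta>0$ gives $F(2^{-i})=o(I_i)$. For $2^i\le k\le2^{i+1}$ we have $F(1/k)\le F(2^{-i})$ and $I(k)\asymp I_i$. Hence $F(1/k)=o(I(k))$. ∎
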